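# On the Near-Stationarity Bound for the Regularized Iterative Linear Exponential Quadratic Gaussian Algorithm: A Least-Squares Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Roulet, Fazel, Srinivasa and Harchaoui showed that the regularized iterative linear exponential quadratic Gaussian algorithm finds near-stationary points of a surrogate risk-sensitive cost. Their theorem assumes smooth bounded dynamics, convex quadratic costs, a small risk parameter and step-sizes that pass a sufficient decrease test. We give a short proof under the same hypotheses by writing the algorithm as a reweighted least-squares method. The proof gives the same additive error and a rate constant that is no larger.

## Introduction

We revisit the convergence theorem of Roulet et al. [2019a, Theorem 2.5] for RegILEQG, the proximal version of the iterative linear exponential quadratic Gaussian controller. For convex quadratic costs, smooth bounded dynamics and a small risk parameter, it states that $K$ steps passing a sufficient decrease test visit a point where the gradient of a surrogate cost has norm at most $L\sqrt{2\Delta/K}+\delta$. Here $\Delta$ is the decrease achieved, and $L$ and $\delta$ are explicit.

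The original proof works in the space of the noise, where the step and the gradient need separate calculations. The step is recast as a min-max problem, solved in closed form and bounded through the Woodbury identity. The gradient is written as an expectation under a tilted Gaussian law and then truncated. The truncated part is matched with the min-max solution, and the remainder is bounded by contracting a third-order tensor with the moments of the tilted law.

We work in the space of the residuals, where one identity (Proposition 2.2) serves both purposes. It shows that the surrogate is a weighted sum of squares plus a log-determinant, and that RegILEQG is a Levenberg–Marquardt method that freezes the weight at each step. The rate then follows by evaluating the model at one trial point, and $\delta$ is a bound on the effect of differentiating the weight. The proof uses no min-max problem, formula for the step, tilted law, differentiation under an integral or Woodbury identity. Its tools are the Gaussian integral and the derivatives of the matrix inverse and of the log-determinant. The result is Theorem 2.3, which contains the original statement with its exact constants.

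**Related work.** The closest work is Roulet et al. [2019a], which gives the only earlier proof that we know of. The algorithm, the surrogate and the theorem are theirs. So is the plan of proving descent for an approximate gradient and then bounding its error. They also evaluate the surrogate in closed form in noise coordinates, and our weight matrix appears in their bound on the step, after the Woodbury identity is applied. Our contribution is to start from this matrix and derive the whole theorem from it. That Gaussian averaging of an exponentiated quadratic inflates its weight goes back to Jacobson [1973] and Whittle [1981].

The two devices we use are classical. Linearizing a square with an auxiliary Gaussian vector is the Hubbard–Stratonovich transformation [Hubbard, 1959], applied to quadratic forms by, e.g., Hsu et al. [2012]. Testing a quadratic model along its gradient is the Cauchy point argument of trust-region methods [Nocedal and Wright, 2006, Chapter 4]. Complexity bounds for Levenberg–Marquardt methods were given by Ueda and Yamashita [2010] and Bergou et al. [2020]. Iterative linearized control without risk sensitivity was studied from a Gauss–Newton viewpoint by Roulet et al. [2019b, 2025]. No result of these papers is needed below.

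Appendix A fixes the notations and Appendix B contains the complete proof.

## 1 Risk-sensitive control

**Problem formulation.** A command $u=(u_0;\ldots;u_{\tau-1})\in\mathbb R^{\tau p}$ generates a trajectory $\tilde x(u)=(x_1;\ldots;x_\tau)\in\mathbb R^{\tau d}$ through $x_{t+1}=\phi_t(x_t,u_t)$, with $x_0$ fixed. The command is corrupted by additive noise $w\sim\mathcal N(0,\sigma^2 I_{\tau p})$. Given a state cost $h$, a control cost $g$ and a risk parameter $\theta>0$, the risk-sensitive objective is

$$
\frac1\theta\log\mathbb E_w\exp\big[\theta h(\tilde x(u+w))\big]+g(u).
$$

**Surrogate risk-sensitive cost.** The theorem concerns the surrogate in which the trajectory is linearized with respect to the noise,

$$
\hat f_\theta(u)=\frac1\theta\log\mathbb E_w\exp\big[\theta h\big(\tilde x(u)+\nabla\tilde x(u)^\top w\big)\big]+g(u).
$$

## 2 Iterative linearized risk-sensitive control

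### 2.1 Model minimization

RegILEQG linearizes the trajectory in both the command and the noise, and expands the costs to second order. Quadratic costs equal their expansions, so for such costs the model at $u$ is

$$
m(u+v;u)=\frac1\theta\log\mathbb E_w\exp\big[\theta h\big(\tilde x(u)+\nabla\tilde x(u)^\top(v+w)\big)\big]+g(u+v).
\tag{1}
$$

In particular, $m(u;u)=\hat f_\theta(u)$. With step-sizes $\gamma_k>0$, the iterates are

$$
u^{(k+1)}=u^{(k)}+\operatorname*{arg\,min}_{v\in\mathbb R^{\tau p}}\Big\{m(u^{(k)}+v;u^{(k)})+\frac1{2\gamma_k}\|v\|^2\Big\}.
\tag{2}
$$

### 2.2 Convergence analysis

We keep the hypotheses of Roulet et al. [2019a, Assumption 2.4]. The dynamics enter only through $\tilde x$.

**Assumption 2.1.**

1. *The map $\tilde x$ is twice differentiable, bounded, $\ell_{\tilde x}$-Lipschitz and $L_{\tilde x}$-smooth. We set $M_{\tilde x}=\sup_u\operatorname{dist}(\tilde x(u),X^*)$, where $X^*=\operatorname{arg\,min}h$.*
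2. *The costs $h$ and $g$ are quadratic, with $0\preceq\nabla^2h\preceq L_hI$ and $0\preceq\nabla^2g\preceq L_gI$.*
3. *The number $\tilde\sigma^{-2}=\sigma^{-2}-\theta L_h\ell_{\tilde x}^2$ is positive.*

As in the original, the definition of $M_{\tilde x}$ presupposes that $h$ has a minimizer. We abbreviate

$$
\kappa=\frac{\tilde\sigma^2}{\sigma^2}=\frac1{1-\theta\sigma^2L_h\ell_{\tilde x}^2}=1+\theta\tilde\sigma^2L_h\ell_{\tilde x}^2.
\tag{3}
$$

**Least-squares form.** Adding a constant to $h$ adds the same constant to $\hat f_\theta$ and $m$, so we take $\min h=0$. Then $h(x)=\frac12\|H^{1/2}(x-x^*)\|^2$, where $H=\nabla^2h$ and $x^*$ is any point of $X^*$. At a command $u$, define the residual, its Jacobian and the inverse weight by

$$
r=H^{1/2}(\tilde x(u)-x^*),\qquad J=H^{1/2}\nabla\tilde x(u)^\top,\qquad S=I_{\tau d}-\theta\sigma^2JJ^\top .
$$

**Proposition 2.2.** *Under Assumption 2.1, with $\min h=0$, we have $S\succeq\kappa^{-1}I$ at every $u$, and for every $v$,*

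$$
m(u+v;u)=\frac12(r+Jv)^\top S^{-1}(r+Jv)-\frac1{2\theta}\log\det S+g(u+v).
\tag{4}
$$

Setting $v=0$ gives

$$
\hat f_\theta(u)=\frac12r^\top S^{-1}r-\frac1{2\theta}\log\det S+g(u).
\tag{5}
$$

The model is therefore obtained from the surrogate by linearizing $r$ and freezing $S$.

**Convergence to near-stationary points.** Linearizing $r$ does not change the gradient at $u$. Freezing $S$ does, and this is the source of the term $\delta$ below.

**Theorem 2.3.** *Under Assumption 2.1, suppose that the iterates (2) use step-sizes $\gamma_k\ge\gamma_{\min}>0$ such that*

$$
\hat f_\theta(u^{(k+1)})\le m(u^{(k+1)};u^{(k)})+\frac1{2\gamma_k}\|u^{(k+1)}-u^{(k)}\|^2 .
\tag{6}
$$

*Then $\hat f_\theta(u^{(k)})$ is non-increasing in $k$, and for every $K\ge1$,*

$$
\min_{k=0,\ldots,K-1}\|\nabla\hat f_\theta(u^{(k)})\|\le\sqrt\beta\,\sqrt{\frac{2\big(\hat f_\theta(u^{(0)})-\hat f_\theta(u^{(K)})\big)}K}+\delta,
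\tag{7}
$$

*where*

$$
\begin{aligned}
\beta&=L_g+\gamma_{\min}^{-1}+(\tilde\sigma/\sigma)^2\ell_{\tilde x}^2L_h,\\
\delta&=\theta\tilde\sigma^2L_h^2L_{\tilde x}\ell_{\tilde x}M_{\tilde x}^2+\theta^2\tilde\sigma^4L_h^3L_{\tilde x}\ell_{\tilde x}^3M_{\tilde x}^2+\tau p\,\tilde\sigma^2L_hL_{\tilde x}\ell_{\tilde x}.
\end{aligned}
$$

*In particular, if $\gamma_k\in[\gamma_{\min},\gamma_{\max}]$, then (7) holds with $\sqrt\beta$ replaced by*

$$
L=\max_{\gamma\in[\gamma_{\min},\gamma_{\max}]}\sqrt\gamma\,\big(L_g+\gamma^{-1}+(\tilde\sigma/\sigma)^2\ell_{\tilde x}^2L_h\big).
$$

The statement with $L$ is Theorem 2.5 of Roulet et al. [2019a]. The bound (7) needs no upper limit on the step-sizes.

## 3 An example

Condition (6) is a hypothesis both here and in the original theorem. Separately from that theorem, the last proposition of Roulet et al. [2019a, Appendix D] asserts that some step-size satisfies (6) whenever the initial sub-level set is compact. We do not reprove this assertion, because the following example shows that it fails in general. The example plays no part in the proof of Theorem 2.3.

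**Setting.** Take $\tau=d=p=1$, $\tilde x(u)=\sin u$, $h(x)=x^2/2$, $g(u)=u^2/2$, $\sigma^2=4$ and $\theta=1/8$. Assumption 2.1 holds. With $s=\sin^2u$ we have $S=(1+s)/2$, and (5) becomes

$$
\hat f_\theta(u)=\frac s{1+s}-4\log\frac{1+s}2+\frac{u^2}2 .
$$

This function is even and has compact sub-level sets. For $0<u\le\pi/4$, using $\sin 2u\ge 4u/\pi$,

$$
\hat f_\theta'(u)=u+\Big(\frac1{(1+s)^2}-\frac4{1+s}\Big)\sin2u\le u-\frac32\sin2u<0 .
$$

**Result.** By (4), the step from such a point $u$ with step-size $\gamma>0$ is

$$
v=-\frac{S^{-1}\sin u\cos u+u}{S^{-1}\cos^2u+1+\gamma^{-1}} .
$$

Since $0<\sin u\le2u\cos u$, we have $-2u<v<0$. Hence $|u+v|<u$ and $\hat f_\theta(u+v)>\hat f_\theta(u)$. The right-hand side of (6) is at most $m(u;u)=\hat f_\theta(u)$, so no step-size satisfies (6) at $u$.

## 4 Conclusion

Under Assumption 2.1, RegILEQG is a Levenberg–Marquardt method with a frozen weight $S^{-1}$ of norm at most $\kappa$. When its steps pass the sufficient decrease test, this description yields both terms of the bound: (i) the rate comes from the curvature of the weighted model, and (ii) the additive error comes from the derivative of the weight.

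## A Notations

The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices. The Jacobian of $\tilde x$ is $\nabla\tilde x(u)^\top\in\mathbb R^{\tau d\times\tau p}$, and its norm is at most $\ell_{\tilde x}$. Smoothness means that the derivative of this Jacobian along any unit vector has norm at most $L_{\tilde x}$. This is the same as the bound on the second-order tensor in Roulet et al. [2019a].

## B Convergence analysis proofs

Assumption 2.1 gives, at every command,

$$
\|r\|\le\sqrt{L_h}\,M_{\tilde x},\qquad\|J\|\le\sqrt{L_h}\,\ell_{\tilde x},\qquad\|\dot J\|\le\sqrt{L_h}\,L_{\tilde x},
\tag{8}
$$

where a dot denotes the derivative in $u$ along a unit vector $e$. For the first bound, note that $\|r\|^2=2h(\tilde x(u))$ does not depend on $x^*$, and take the point of $X^*$ nearest to $\tilde x(u)$.

### B.1 Least-squares form

*Proof of Proposition 2.2.* By (8) and (3), $S\succeq(1-\theta\sigma^2L_h\ell_{\tilde x}^2)I=\kappa^{-1}I$.

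Put $a=r+Jv$, so that the exponent in (1) is $\frac\theta2\|a+Jw\|^2$. Let $z\sim\mathcal N(0,I_{\tau d})$ be independent of $w$. We use the Gaussian moment generating function twice, first to introduce $z$ and then to integrate out $w$:

$$
\begin{aligned}
\mathbb E_w\exp\Big(\frac\theta2\|a+Jw\|^2\Big)
&=\mathbb E_z\,\mathbb E_w\exp\big(\sqrt\theta\,z^\top(a+Jw)\big)\\
&=(2\pi)^{-\tau d/2}\int\exp\Big(\sqrt\theta\,z^\top a+\frac{\theta\sigma^2}2\|J^\top z\|^2-\frac12\|z\|^2\Big)\,dz\\
&=(\det S)^{-1/2}\exp\Big(\frac\theta2a^\top S^{-1}a\Big).
\end{aligned}
$$

The expectations can be exchanged because the integrand is positive. The last line is the Gaussian integral with quadratic part $-\frac12z^\top Sz$. Applying $\frac1\theta\log$ and adding $g(u+v)$ gives (4). ∎

### B.2 Convergence analysis

*Proof of Theorem 2.3.* Let $b(u)=J^\top S^{-1}r+\nabla g(u)$ be the gradient of (4) in $v$ at $v=0$. Proposition 2.2 gives $\|S^{-1}\|\le\kappa$.

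*Descent.* Write $b_k=b(u^{(k)})$. By (4) and (8), the function minimized in (2) is

$$
\hat f_\theta(u^{(k)})+b_k^\top v+\frac12v^\top Qv,\qquad\text{where}\quad 0\prec Q=\nabla^2g+\gamma_k^{-1}I+J^\top S^{-1}J\preceq\beta I .
$$

The right-hand side of (6) is the minimum of this function, so it is at most the value at $v=-b_k/\beta$. Hence

$$
\hat f_\theta(u^{(k+1)})\le\hat f_\theta(u^{(k)})-\frac{\|b_k\|^2}{2\beta}.
$$

This proves monotonicity. Summing over $k<K$ gives

$$
\min_{k<K}\|b_k\|^2\le\frac{2\beta\big(\hat f_\theta(u^{(0)})-\hat f_\theta(u^{(K)})\big)}K .
\tag{9}
$$

*Error from freezing the weight.* Since $r$ and $J$ are differentiable and $S\succ0$, the function (5) is differentiable. Differentiate it along a unit vector $e$. The variations of $r$ and $g$ contribute $b(u)^\top e$. The rest comes from $\dot S=-\theta\sigma^2(\dot JJ^\top+J\dot J^\top)$:

$$
\begin{aligned}
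\big(\nabla\hat f_\theta(u)-b(u)\big)^\top e
&=-\frac12r^\top S^{-1}\dot SS^{-1}r-\frac1{2\theta}\operatorname{Tr}(S^{-1}\dot S)\\
&=\theta\sigma^2\,r^\top S^{-1}\dot JJ^\top S^{-1}r+\sigma^2\operatorname{Tr}(J^\top S^{-1}\dot J)\\
&\le\sigma^2L_hL_{\tilde x}\ell_{\tilde x}\big(\theta\kappa^2L_hM_{\tilde x}^2+\tau p\,\kappa\big)=\delta .
\end{aligned}
$$

The inequality uses (8) and the fact that the trace of the $\tau p\times\tau p$ matrix $J^\top S^{-1}\dot J$ is at most $\tau p$ times its norm. The last equality uses $\sigma^2\kappa=\tilde\sigma^2$ and $\sigma^2\kappa^2=\tilde\sigma^2(1+\theta\tilde\sigma^2L_h\ell_{\tilde x}^2)$, both from (3). Thus $\|\nabla\hat f_\theta(u)\|\le\|b(u)\|+\delta$ for every $u$, and (9) gives (7).

Finally, $\gamma_{\min}\beta\ge1$, so $\sqrt\beta\le\sqrt{\gamma_{\min}}\,\beta\le L$. ∎
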